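# On Collapsing Finite-Precision Monotone Circuits into One Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

De Oliveira Oliveira and Pudlák asked whether circuits of strong monotone linear programming gates can be simulated efficiently by weak gates. We show that they can whenever the wires carry numbers of polynomial precision. A size-$s$ circuit on $n$ boolean inputs, with arbitrary real coefficients and with $L$-bit fractions or floating-point numbers on its wires, can be replaced by a *single* weak gate of size $\mathrm{poly}(n,s,L)$. Size counts variables and constraints, and the coefficients of the new gate are unrestricted. The circuit may also use any monotone operation on pairs of $L$-bit integers that has a small non-monotone circuit. The case of unbounded precision remains open.

For feasible interpolation we need no precision hypothesis. Suppose that a CNF formula $\mathcal C$ with $n$ variables and $m$ clauses has an $s$-line dag-like refutation in Cutting Planes, in Lovász–Schrijver with squares, or in their combination, with coefficients of any size. We prove that under every partition of the variables, $\mathrm{viol}_{\mathcal C}-\varepsilon$ has non-negative rank $\mathrm{poly}(n,m,s)$ for some $\varepsilon>0$, where $\mathrm{viol}_{\mathcal C}$ counts falsified clauses. Hence one weak gate interpolates all of these systems. This extends the interpolation theorem of Fleming, Göös, Grosser and Robere for Sherali–Adams.

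## 1 Introduction

A linear program whose constraints relax as its input grows computes a monotone function. This model of monotone computation is unusually strong. De Oliveira Oliveira and Pudlák [5] showed that one program of polynomial size can simulate any polynomial-size monotone circuit or real monotone span program. It can also decide bipartite perfect matching.

The model has a description by matrices, in the tradition of Yannakakis [21]. For a partial monotone function $f:\{0,1\}^n\to\{0,1,*\}$, define
$$S_f^+(x,y):=\sum_{i=1}^n x_i(1-y_i)\qquad (x\in f^{-1}(1),\ y\in f^{-1}(0)),$$
$$\mathsf{msep}(f):=\min_{\varepsilon>0}\ \mathrm{rank}^+(S_f^+-\varepsilon),$$
where $\mathrm{rank}^+$ is non-negative rank and $\varepsilon$ is subtracted from every entry. This measure is due to Hrubeš [12]. The quantity $\mathsf{msep}(f)+n$ is polynomially related to the size of the smallest monotone linear program for $f$.

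Fleming, Göös, Grosser and Robere [6] connected the measure to proofs. They showed that a small Sherali–Adams refutation yields an interpolant with small $\mathsf{msep}$. They also showed that the freedom to choose $\varepsilon$ is essential, since the variant with $\varepsilon=1$, studied in [9, 11], can be exponentially larger than monotone circuit size.

Sherali–Adams is a static system: a refutation is a single identity. Systems that derive inequalities step by step have required other models. Cutting Planes is interpolated by monotone real circuits [17], and Lovász–Schrijver by circuits whose gates are linear programs [5]. In both models real numbers travel along the wires. We ask whether these numbers give any power that one linear program lacks.

### 1.1 Linear Programs as Gates

**Definition 1.1** ([5]). A *monotone linear programming (MLP) gate* is a partial function of $z\in\mathbb R^k$ of one of the forms
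$$\max\{(c+Cz)\cdot\xi : A\xi\le b+Bz,\ \xi\ge0\},\qquad \min\{(c+Cz)\cdot\xi : A\xi\ge b+Bz,\ \xi\ge0\},$$
where all data are real and $B,C\ge0$. It is defined where the optimum is finite. The gate is *weak* if $B=0$ or $C=0$, and *strong* otherwise.

We take the size of a gate to be $k$ plus the number of rows and columns of $A$. The size of an *MLP circuit* is the total size of its gates. A circuit *represents* $f$ if all of its gates are defined on the domain of $f$, and its output is positive on $f^{-1}(1)$ and non-positive on $f^{-1}(0)$.

A weak gate computes a piecewise-linear function that is convex or concave. A circuit whose gates are all weak and of the same type can be merged into one gate [5]. General MLP circuits cannot be merged in this way. They can alternate minima with maxima, and a strong gate can multiply two non-negative inputs.

De Oliveira Oliveira and Pudlák left open whether weak gates can nevertheless represent the same *boolean* functions efficiently. The question is singled out in [6], because weak gates interpolate Sherali–Adams while strong gates were needed for Lovász–Schrijver.

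### 1.2 Our Results

**Collapsing Circuits.** By an *$L$-bit format* we mean one of the following sets:

- an arithmetic progression with $2^L$ terms, such as the *integer format* $\{0,\dots,2^L-1\}$;
- the fractions in $[-2^L,2^L]$ with denominator at most $2^L$;
- the floating-point numbers $0$ and $\pm k2^e$, where $k,e$ are integers with $2^{L-1}\le k<2^L$ and $|e|\le2^L$.

**Theorem 1.2.** *Let $f$ be a partial monotone function on $n$ variables, represented by an MLP circuit of size $s$ with arbitrary real coefficients. Suppose that, on the domain of $f$, each gate other than the output takes its values in an $L$-bit format. Then $\mathsf{msep}(f)\le\mathrm{poly}(n,s,L)$, and $f$ is computed by one weak gate of size $\mathrm{poly}(n,s,L)$.*

*The same conclusion holds if the circuit represents $f$ when the value of each such gate is rounded down to an $L$-bit format.*

A wire may take exponentially many values here, so one cannot afford a separate program for each threshold. For circuits with rational data we obtain a bound that can be read off from the circuit.

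**Corollary 1.3.** *Suppose that $f$ is represented by an MLP circuit with rational coefficients, whose description has $b$ bits and which has at most $d$ strong gates on each path. Then $f$ is computed by one weak gate of size $\mathrm{poly}(n,b,2^d)$.*

In particular, rational circuits of weak gates collapse at any depth, however the types are mixed.

We do not settle the question for unbounded precision. Section 4.3 shows that a simulation in that generality would give polynomial-size separating polytopes for PosSLP.

**Monotone Real Circuits.** The simulation also applies to gates that have nothing to do with linear programming.

**Theorem 1.4.** *In Theorem 1.2, allow additional gates $\psi:\{0,\dots,2^L-1\}^2\to\{0,\dots,2^L-1\}$, each of unit size and applied to wires in the integer format. Suppose that each $\psi$ is non-decreasing in both arguments and has a boolean circuit of size $t$, with negations allowed. Then $f$ is computed by one weak gate of size $\mathrm{poly}(n,s,L,t)$.*

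Thus a weak gate simulates every monotone real circuit whose gates are efficiently computable monotone operations on integers of polynomial length. The circuit for $\psi$ need not exhibit its monotonicity in any way. Some efficiency hypothesis on $\psi$ is necessary (Section 4.3).

**Feasible Interpolation.** For a CNF formula $\mathcal C$, let $\mathrm{viol}_{\mathcal C}$ count the falsified clauses. A partition of the variables turns $\mathrm{viol}_{\mathcal C}$ into a matrix. It also defines the monotone interpolant $\mathrm{cert}_{\mathcal C}$ of [7, 13], recalled in Section 2.1.

**Theorem 1.5.** *Let $\mathcal C$ have $n$ variables and $m$ clauses. Suppose that it has a dag-like refutation with $s$ lines using the rules of Cutting Planes and Lovász–Schrijver, together with squares of affine functions and products of two affine lines. The coefficients may be arbitrary real numbers. Then for every partition of the variables there is an $\varepsilon>0$ such that*
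$$\mathrm{rank}^+(\mathrm{viol}_{\mathcal C}-\varepsilon)\le\mathrm{poly}(n,m,s).$$
*Consequently $\mathsf{msep}(\mathrm{cert}_{\mathcal C})\le\mathrm{poly}(n,m,s)$.*

We add three comments. First, the theorem has no precision hypothesis, so strong gates are unnecessary for their main application. Second, the interpolant is a linear program even when the proof uses the semidefinite rule. Third, we prove the theorem for a system that also contains Sherali–Adams. A superpolynomial lower bound on $\mathsf{msep}(\mathrm{cert}_{\mathcal C})$ therefore applies to all of these systems at once, and cannot separate Sherali–Adams from Lovász–Schrijver.

**Technique.** Duality bounds the difference $g(x)-g(y)$ at a gate by a combination of the differences at its inputs. The coefficients depend on both $x$ and $y$, so substituting these bounds into one another produces a term for every path in the circuit.

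We instead compare the two values digit by digit. Locating the first differing digit requires equality tests, and equality has full rank. However, for integers $a(x),b(y)$ and large $\mu$, the matrix $\mu^{a(x)-b(y)}$ has rank one. It equals $1$ when $a=b$ and is at most $1/\mu$ when $a<b$. It is therefore an accurate equality test under the promise $a\le b$, and monotonicity supplies this promise. We give every digit its own $\mu$, much larger than those of all later digits. The errors can then be bounded by scalars, which are reused at no cost in rank.

**Related Work.** The closest earlier results are the simulations and interpolation theorems of [5, 6, 12]. Non-monotone interpolation for Lovász–Schrijver systems is due to Pudlák [18] and Dash [4]. Sheshadri [20] recently proved exponential lower bounds for dag-like Lovász–Schrijver proofs with squares, and for monotone circuits of linear programs in which the bit length of the data is charged. Part [16] studies lower bounds for $\mathrm{viol}_{\mathcal C}-\varepsilon$ in several ranges of $\varepsilon$. Our results are simulations, and we prove no new lower bound.

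We borrow Hrubeš's simulation of boolean circuits [12], the decomposition of Frank and Tardos [8], and a folding argument from [3, 11]. Reading a linear inequality as a comparison between two players' numbers is standard in interpolation [7, 13, 17]. Placing numbers in the exponents of a linear program's coefficients is familiar from tropical linear programming [1].

### 1.3 Paper Outline

Section 2 defines the proof systems and the number systems that we use. Section 3 proves a general theorem that converts a sequence of comparisons into a non-negative factorization. Section 4 derives the results above from it. Appendix A constructs the number systems.

## 2 Preliminaries

### 2.1 Proof Systems

Let $\mathcal C=C_1\wedge\dots\wedge C_m$ be an unsatisfiable CNF formula in variables $z_1,\dots,z_n$. A *literal* is $z_i$ or $1-z_i$, and a *conjunction* is a product of literals. Let $\overline C_i$ be the conjunction indicating that $C_i$ is false, so that $\mathrm{viol}_{\mathcal C}=\sum_i\overline C_i$.

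**Lovász–Schrijver and Cutting Planes.** In the systems of Theorem 1.5 (see [10, 15]), a line is a real polynomial $p$ of degree at most two, read as $p\ge0$. The axioms are the literals, the polynomials $\pm(z_i^2-z_i)$, the squares of affine functions, and, for each clause, the sum of its literals minus one. The rules are:

- take a non-negative combination of two lines;
- multiply an affine line by a literal or by another affine line;
- from $w\cdot z+d$ with $w\in\mathbb Z^n$, derive $w\cdot z+\lfloor d\rfloor$ (*rounding*).

A refutation ends with $-1$. It is convenient to work in a more general system.

**Definition 2.1.** A *dynamic refutation* of $\mathcal C$ is a sequence of real affine functions $\ell_1,\ell_2,\dots$ ending with $-1$. For each $g$ there must be an affine function $\ell$ and an identity on $\{0,1\}^n$
$$\ell=\sum_k\lambda_kJ_kp_k \tag{1}$$
such that $\ell_g$ equals $\ell$ or is obtained from $\ell$ by rounding. Here $\lambda_k\ge0$ and $J_k$ is a conjunction of any degree. Each $p_k$ is $1$, some $-\overline C_i$, an earlier line, a product of two different earlier lines, or the square of an affine function. The *size* is the number of lines plus the total number of terms.

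A Sherali–Adams refutation is a dynamic refutation with one line.

An $s$-line refutation as in Theorem 1.5 gives a dynamic refutation of size $O(s^2+sn^2)$. To see this, keep only the affine lines. Expand each non-negative combination until it involves only affine lines, axioms and products, and collect equal terms. At most $s$ terms remain. The axiom for a clause $C$ with literals $y_1,\dots,y_k$ is derived by
$$\sum_i y_i-1=-\overline C+\sum_{i<j}y_iy_j\prod_{l<i}(1-y_l).$$

**The Interpolant.** Let $(X,Y)$ be a partition of the variables, and let $C_i^X,C_i^Y$ be the two parts of $C_i$. For $a\in\{0,1\}^m$, put $\mathrm{cert}_{\mathcal C}(a)=1$ if $\{C_i^Y:a_i=0\}$ is satisfiable, and $\mathrm{cert}_{\mathcal C}(a)=0$ if $\{C_i^X:a_i=1\}$ is satisfiable. Otherwise the value is $*$.

### 2.2 Non-negative Rank and Weak Gates

Matrices are real functions on a product $\mathcal X\times\mathcal Y$ of finite non-empty sets. Their products are entrywise, and a scalar denotes a constant matrix. A *weight* is a non-negative matrix of rank at most one. Thus $\mathrm{rank}^+(F)$ is the least number of weights that sum to $F$. It is subadditive and submultiplicative.

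**Fact 2.2.**

(a) *If $F$ has rank at most one and $|F|\le\rho$ entrywise, then $\mathrm{rank}^+(\rho-F)\le3$.*

(b) *If $F(x,y)=a(x)-b(y)$ is non-negative, then $\mathrm{rank}^+(F)\le2$.*

*Proof.* For (a), write $F=p(x)q(y)$, and put $p^*=\max|p|$ and $q^*=\max|q|$. Then
$$\rho-F=(\rho-p^*q^*)+\tfrac12(p^*-p)(q^*+q)+\tfrac12(p^*+p)(q^*-q).$$
For (b), write $F=(a-\min a)+(\min a-b)$. ∎

The next lemma is known [5, 12], and we include the short proof. We assume throughout that $f$ takes both values $0$ and $1$.

**Lemma 2.3.** *There is a weak gate of size $O(\mathsf{msep}(f)+n)$ that equals $f$ on the domain of $f$.*

*Proof.* Let $S_f^+-\varepsilon=\sum_{k=1}^rp_k(x)q_k(y)$ with non-negative factors. On input $z$, maximize $\tau$ over $\tau,\xi,\eta\ge0$ subject to $\tau\le1$, $\xi\le z$ and
$$\sum_i\xi_i(1-y_i)=\varepsilon\tau+\sum_k\eta_kq_k(y)\qquad\text{for all }y\in f^{-1}(0).$$
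At most $n+r+1$ of these equations imply the rest, and the origin is feasible. If $f(z)=1$, then $\tau=1$, $\xi=z$, $\eta_k=p_k(z)$ is feasible. If $f(z)=0$, then the equation for $y=z$ has left side zero, which forces $\tau=0$. ∎

### 2.3 Scales

Let $\mathrm{dist}$ denote Hamming distance. For $\psi:\{0,1\}^k\to\mathbb R$ define
$$\mathrm{lip}(\psi):=\min_K\ \mathrm{rank}^+\big(K\,\mathrm{dist}(u,v)-\psi(u)+\psi(v)\big),$$
where $u,v$ range over $\{0,1\}^k$ and $K$ ranges over the values that make the matrix non-negative. By transposition, $\mathrm{lip}(-\psi)=\mathrm{lip}(\psi)$. This is a non-monotone complexity measure.

Order $\{0,1\}^L$ lexicographically, with the first bit most significant.

**Definition 2.4.** A *scale* of length $L$ is a non-decreasing map $\varphi:\{0,1\}^L\to\mathbb R$. Its *cost* is $\max\{L,\mathrm{lip}(\varphi)\}$. It is *linear* if $\varphi(u)=c_0+\sum_ic_iu_i$ with $c_i>\sum_{j>i}c_j$ for all $i\ge1$.

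The *code* of a real number $\alpha$ is the largest $u$ with $\varphi(u)\le\alpha$, or $0^L$ if there is none. *Rounding $\alpha$ down* means replacing it by the value of $\varphi$ at its code.

For $j\le L$ define the *pivot* $\pi_ju:=u_1\cdots u_{j-1}10\cdots0$, and put $\pi_{L+1}u:=u$. If $u_j=1$ then $\pi_ju\le u$, and if $u_j=0$ then $\pi_ju>u$. Hence, when $u$ is the code of $\alpha$,
$$u_j=1\ \Rightarrow\ \varphi(\pi_ju)\le\alpha,\qquad\qquad u_j=0\ \Rightarrow\ \varphi(\pi_ju)>\alpha. \tag{2}$$

The following lemma is proved in Appendix A.

**Lemma 2.5.**

(a) *If $\psi:\{0,1\}^k\to\{0,\dots,2^L-1\}$ has a boolean circuit of size $t$, then $\mathrm{lip}(\psi)=O(k+L+t)$. A linear scale of length $L$ has cost $O(L)$.*

(b) *Every $L$-bit format is the image of a scale of cost $\mathrm{poly}(L)$.*

(c) *For every $w\in\mathbb R^n$, the set $\Sigma(w):=\{w\cdot\zeta:\zeta\in\{-1,0,1\}^n\}$ lies in the image of a linear scale of length $\mathrm{poly}(n)$. If $w\in\mathbb Z^n$, it also lies in the image of an integer-valued scale of cost $\mathrm{poly}(n)$.*

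## 3 From Comparisons to Factorizations

### 3.1 Comparison Refutations

Circuits and proofs will both be translated into the following object.

**Definition 3.1.** Let $S$ be a non-negative $\mathcal X\times\mathcal Y$ matrix. A *comparison refutation* of $S$ is a sequence of nodes $g=1,\dots,s$. Node $g$ consists of a scale $\varphi_g$ and functions $\alpha_g:\mathcal X\to\mathbb R$ and $\beta_g:\mathcal Y\to\mathbb R$. Let $u_g(x)$ and $v_g(y)$ be the codes of $\alpha_g(x)$ and $\beta_g(y)$, and put
$$D_g(x,y):=\varphi_g(u_g(x))-\varphi_g(v_g(y)).$$
The *premises* for $g$ are the following matrices:

- **(P0)** $S$;
- **(P1)** $\psi(u_h)-\psi(v_h)$, where $h<g$ and $\psi$ is non-decreasing (for example, $D_h$);
- **(P2)** $\psi(u_h,u_k)-\psi(v_h,v_k)$, where $h<k<g$ and $\psi$ is non-decreasing in each argument;
- **(P3)** $-D_hD_k$, where $h<k<g$.

We require that $D_s>0$ everywhere, and that each node satisfies an identity
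$$\alpha_g(x)-\beta_g(y)=\sum_lR_l\Psi_l-N_g \tag{3}$$
with weights $R_l$, premises $\Psi_l$ for $g$, and $N_g\ge0$.

The refutation has *cost at most $r$* if $r$ bounds $s$, $\mathrm{rank}^+(S)$, every $\mathrm{rank}^+(N_g)$, the number of terms in each identity, the cost of each scale, and $\mathrm{lip}(\psi)$ for each $\psi$ used.

Node $g$ should be read as the assertion $u_g\le v_g$. At an entry where $S=0$, induction shows that every premise is non-positive and every assertion is true. This contradicts $D_s>0$, so the refutation proves that $S$ is strictly positive. We show that such a proof can be replaced by a small factorization.

### 3.2 The Collapse Theorem

**Theorem 3.2.** *If $S$ has a comparison refutation of cost at most $r$, then $\mathrm{rank}^+(S-\varepsilon)=O(r^8)$ for some $\varepsilon>0$.*

*Proof.* List the bit positions of all scales, node by node, with the most significant bit of each node first. There are at most $r^2$ positions. Give the last position a parameter $\mu\ge2$, to be fixed at the end. Give every other position the eighth power of the next parameter.

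Let $\overline\mu_g$ and $\underline\mu_g$ be the first and last parameters of node $g$. Then
$$\underline\mu_h\ge\overline\mu_k^{\,8}\qquad\text{for }h<k. \tag{4}$$
Also, the product of all parameters after a given one is at most the square root of that one.

Throughout, $K$ denotes a positive number that may depend on the refutation but **not on $\mu$**. Its value may change between occurrences. The constants in $O(\cdot)$ are absolute.

*Two kinds of inequality.* Write $F\sqsubseteq G$ *at cost $c$* if $G-F$ is a sum of at most $c$ weights. Costs add when such inequalities are chained or summed. Multiplying both sides by a matrix $N\ge0$ multiplies the cost by at most $\mathrm{rank}^+(N)$.

We will also build a list $\mathcal L$ of weights. Write $F\preceq G$ if $G-F$ is a non-negative linear combination of $-S$, $1$ and members of $\mathcal L$. In particular $S\preceq0$. An inequality $F\sqsubseteq G$ of cost $c$ yields $F\preceq G$ after $c$ weights are appended to $\mathcal L$. Inequalities of the second kind can be chained, summed and multiplied by non-negative *scalars* any number of times without enlarging $\mathcal L$. We never multiply them by matrices.

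*The matrices of a node.* Fix a node and omit its subscript. Let its scale have length $L$, and let its parameters be $\mu_1,\dots,\mu_L$. Define the weights
$$P_j:=u_j(1-v_j),\qquad Q_j:=(1-u_j)v_j,\qquad E_j:=\prod_{i\le j}\mu_i^{\,u_i-v_i},\qquad E_0:=1,$$
where $u_j$ and $v_j$ now denote bits of the two codes. The weight $E_j$ is our approximate test for equality of the first $j$ bits. Put $H_j:=\sum_{i\le j}(P_i+Q_i)$, so that
$$\mathrm{dist}(\pi_ju,\pi_jv)=H_{j-1}\qquad(1\le j\le L+1).$$

Let $Z_j:=(1-1/\mu_j)E_{j-1}Q_j$ for $j\le L$, and let $Z_{L+1}:=E_L$. Checking the four values of $(u_j,v_j)$ gives
$$E_j-E_{j-1}=(\mu_j-1)E_{j-1}P_j-Z_j\qquad(1\le j\le L). \tag{5}$$
Define
$$T:=\sum_{j=1}^L(\mu_j-1)E_{j-1}P_j,\qquad U:=\sum_{j=1}^{L+1}Z_jH_{j-1},\qquad\Gamma:=T+U.$$
Summing (5) yields
$$\sum_{j=1}^{L+1}Z_j=1+T. \tag{6}$$

Thus the $Z_j$ approximately partition the entries according to the first differing bit, and $\Gamma$ measures the error. The matrix $\Gamma$ is a sum of $O(r^2)$ weights, each bounded by $\mu_1^2$.

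Restoring subscripts, put
$$\Omega_g:=S+\sum_{h<g}\Gamma_h+\sum_{h<k<g}\Gamma_h\Gamma_k.$$
This matrix has non-negative rank $O(r^6)$.

**Claim 3.3.** *For every node $g$, we have $D_g\sqsubseteq K\Gamma_g$ at cost $O(r^2)$, and $\alpha_g-\beta_g\sqsubseteq K\Omega_g$ at cost $O(r^6)$.*

**Claim 3.4.** *There is a list $\mathcal L$ of $O(r^8)$ weights for which $\Gamma_g\preceq K\underline\mu_g^{-1/2}$ for every node $g$.*

Assume the claims for now. Let $\gamma>0$ be the least entry of $D_s$. By Fact 2.2(b) and the claims,
$$\gamma\sqsubseteq D_s\sqsubseteq K\Gamma_s\preceq K\mu^{-1/2}.$$
Since $K$ does not depend on $\mu$, we can choose $\mu$ so that $\gamma\preceq\gamma/2$. This means that
$$-\gamma/2=-\lambda S+N$$
for some $\lambda\ge0$ and some $N$ of non-negative rank $O(r^8)$. As $N\ge0$, we must have $\lambda>0$. Hence $S-\gamma/(2\lambda)=N/\lambda$, as required. ∎

*Proof of Claim 3.3.* We bound each kind of premise.

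*Type (P1).* Let $\Psi=\psi(u)-\psi(v)$ for the codes $u,v$ of any one node. On the support of $Z_j$ we have $u\le\pi_ju$ and $\pi_jv\le v$. So $Z_j(\psi(\pi_ju)-\psi(u))$ and $Z_j(\psi(v)-\psi(\pi_jv))$ are weights. Together with $\mathrm{lip}(\psi)\le r$, this gives
$$Z_j\Psi\sqsubseteq Z_j\big(\psi(\pi_ju)-\psi(\pi_jv)\big)\sqsubseteq KZ_jH_{j-1}$$
at cost $O(r)$. By Fact 2.2(b), $-\Psi\sqsubseteq K$ at cost $2$. Using (6),
$$\Psi=\sum_jZ_j\Psi-T\Psi\sqsubseteq K(U+T)=K\Gamma$$
at cost $O(r^2)$. Taking $\psi=\varphi_g$ proves the first assertion.

*Type (P2).* Mark the objects of the second node with primes. The same argument gives
$$Z_iZ'_j\Psi\sqsubseteq Z_iZ'_j\big(\psi(\pi_iu,\pi_ju')-\psi(\pi_iv,\pi_jv')\big)\sqsubseteq KZ_iZ'_j(H_{i-1}+H'_{j-1})$$
at cost $O(r)$. Applying (6) to both nodes,
$$\begin{aligned}
\Psi&=\sum_{i,j}Z_iZ'_j\Psi-(T+T'+TT')\Psi\\
&\sqsubseteq K\big(U(1+T')+U'(1+T)+T+T'+TT'\big)\\
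&\sqsubseteq K(\Gamma+\Gamma'+\Gamma\Gamma').
\end{aligned}$$
The last step adds $KUU'$, and the total cost is $O(r^4)$.

*Type (P3).* By the first case, the product $(K\Gamma-D)(K\Gamma'-D')$ has non-negative rank $O(r^4)$. Expand it, and use $-D\sqsubseteq K$ and $-D'\sqsubseteq K$. At cost $O(r^4)$ we obtain
$$-DD'\sqsubseteq K^2\Gamma\Gamma'-K\Gamma D'-K\Gamma'D\sqsubseteq K^2(\Gamma\Gamma'+\Gamma+\Gamma').$$

Thus every premise in (3), including one of type (P0), satisfies $\Psi_l\sqsubseteq KG_l$ at cost $O(r^4)$, where $G_l$ consists of at most three summands of $\Omega_g$. The weights $R_l$ do not depend on $\mu$, so Fact 2.2(a) gives $R_l\sqsubseteq K$. Therefore
$$\alpha_g-\beta_g\sqsubseteq\sum_lR_l\Psi_l\sqsubseteq K\sum_lR_lG_l\sqsubseteq K\sum_lG_l\sqsubseteq K\Omega_g.$$
The last step costs $O(r^6)$, and the others cost $O(r^5)$. ∎

*Proof of Claim 3.4.* We use induction on $g$. Whenever we use an inequality $\sqsubseteq$, we append its weights to $\mathcal L$. Fix $g$, and omit its subscript as before, so that $\mu_1=\overline\mu_g$.

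*Step 1: earlier nodes.* For $h<g$, induction and (4) give $\Gamma_h\preceq K\mu_1^{-4}$. For $h<k<g$, apply Fact 2.2(a) to each weight of $\Gamma_k$. This gives
$$\Gamma_h\Gamma_k\sqsubseteq K\overline\mu_k^{\,2}\,\Gamma_h\preceq K\overline\mu_k^{\,2}\,\underline\mu_h^{-1/2}\le K\overline\mu_k^{\,-2}\le K\mu_1^{-4}.$$
Since $S\preceq0$, we conclude that
$$\Omega\preceq K\mu_1^{-4}. \tag{7}$$
This step appends $O(r^6)$ weights.

*Step 2: the bits of the node.* We prove by induction on $j=1,\dots,L$ that
$$E_{j-1}P_j\preceq K\mu_j^{-2}, \tag{8}$$
$$E_jH_j\preceq K\mu_j^{-1/2}. \tag{9}$$

Put $W:=E_{j-1}P_j$. On its support $u_j=1$ and $v_j=0$. By (2) and the finiteness of $\mathcal Y$, there is a $\delta>0$, independent of $\mu$, such that on this support
$$\alpha\ge\varphi(\pi_ju)\qquad\text{and}\qquad\beta\le\varphi(\pi_jv)-\delta.$$
So $W(\alpha-\varphi(\pi_ju))$ and $W(\varphi(\pi_jv)-\beta-\delta)$ are weights, and
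$$\begin{aligned}
\delta W&\sqsubseteq W(\alpha-\beta)+W\big(\varphi(\pi_jv)-\varphi(\pi_ju)\big)\\
&\sqsubseteq KW\Omega+KWH_{j-1}&&\text{(Claim 3.3 and }\mathrm{lip}(\varphi)\le r)\\
&\sqsubseteq K\mu_1^2\,\Omega+KE_{j-1}H_{j-1}&&\text{(Fact 2.2(a) for }W\le\mu_1^2\text{ and }P_j\le1).
\end{aligned}$$
By (7), the first term is $\preceq K\mu_1^{-2}\le K\mu_j^{-2}$. The second term vanishes if $j=1$. Otherwise (9) for $j-1$ shows that it is $\preceq K\mu_{j-1}^{-1/2}=K\mu_j^{-4}$. This proves (8).

For (9), fix $i\le j$. By (5) and the instances of (8) already proved,
$$E_{i-1}\sqsubseteq1+\sum_{k<i}(\mu_k-1)E_{k-1}P_k\preceq K.$$
The weight $R:=\prod_{i<k\le j}\mu_k^{u_k-v_k}$ is at most $\mu_i^{1/2}$. Fact 2.2(a) now gives
$$E_jQ_i=\mu_i^{-1}RQ_iE_{i-1}\sqsubseteq\mu_i^{-1/2}E_{i-1}\preceq K\mu_i^{-1/2},$$
$$E_jP_i=\mu_iRE_{i-1}P_i\sqsubseteq\mu_i^{3/2}E_{i-1}P_i\preceq K\mu_i^{-1/2}.$$
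Summing over $i\le j$ proves (9). Each value of $j$ appends $O(r^6)$ weights.

*Step 3: the error of the node.* By (8), $T\preceq K\mu_L^{-1}$. For every $j\le L+1$ we have $Z_jH_{j-1}\sqsubseteq E_{j-1}H_{j-1}$, so (9) gives $U\preceq K\mu_L^{-1/2}$. Hence $\Gamma\preceq K\mu_L^{-1/2}$. This step appends $O(r^2)$ weights.

Each node appends $O(r^7)$ weights in all, and there are at most $r$ nodes. ∎

## 4 Upper Bounds

### 4.1 Simulating Circuits

We first show that an MLP gate satisfies an identity of the form (3).

**Lemma 4.1.** *Let $\ell$ be an MLP gate of size $s$ with $k$ inputs. Suppose that it is defined at $z(x)$ and $z'(y)$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. Then*
$$\ell(z(x))-\ell(z'(y))=\sum_{i=1}^k\big(p_i(x)+q_i(y)\big)\big(z_i(x)-z'_i(y)\big)-N(x,y),$$
*where $p_i,q_i\ge0$ and $\mathrm{rank}^+(N)\le s$.*

*Proof.* By duality a minimization gate equals a maximization gate of the same size, so assume that $\ell$ maximizes. Let $\xi=\xi(x)$ be an optimal primal solution at $z$, and let $\eta=\eta(y)$ be an optimal dual solution at $z'$. Then
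$$\begin{aligned}
\ell(z)-\ell(z')&=\xi\cdot(c+Cz)-\eta\cdot(b+Bz')\\
&=(C^\top\xi+B^\top\eta)\cdot(z-z')-\xi\cdot(A^\top\eta-c-Cz')-\eta\cdot(b+Bz-A\xi).
\end{aligned}$$
Take $p=C^\top\xi$ and $q=B^\top\eta$. Each of the last two inner products pairs a non-negative vector depending on $x$ with a non-negative vector depending on $y$. ∎

A *scaled circuit* assigns a scale to each input and each gate. The image of an input's scale must contain $0$ and $1$. Each gate computes a *raw value* and outputs that value rounded down to its scale. The raw value is one of the following:

- an MLP gate applied to earlier outputs;
- a function $\psi$ of the codes of two earlier inputs or gates, non-decreasing in each argument. Such a gate has unit size.

**Theorem 4.2.** *Let a scaled circuit of size $s$ be defined on the domain of $f$, and suppose that its output on every $1$-input exceeds its output on every $0$-input. If all scales have cost at most $t$ and every $\psi$ has $\mathrm{lip}(\psi)\le t$, then $\mathsf{msep}(f)=O((n+s+t)^8)$.*

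*Proof.* Take $\mathcal X=f^{-1}(1)$, $\mathcal Y=f^{-1}(0)$ and $S=S_f^+$. Create a node for each input and each gate, in topological order and ending with the output. Let $\alpha_g(x)$ and $\beta_g(y)$ be the raw values on $x$ and $y$. Then $D_g$ is the difference of the two outputs of $g$, and it is positive at the last node.

For an input, the identity (3) is
$$x_i-y_i=S-\Big((1-x_i)y_i+\sum_{k\ne i}x_k(1-y_k)\Big).$$
For an MLP gate it is given by Lemma 4.1. For a gate $\psi$, the matrix $\alpha_g-\beta_g$ is itself a premise. It has type (P2), or type (P1) if the two arguments coincide. The resulting refutation has cost $O(n+s+t)$, and Theorem 3.2 applies. ∎

*Proof of Theorems 1.2 and 1.4.* Give each gate other than the output the scale of its format, from Lemma 2.5(b). If the gate's values already lie in the format, rounding changes nothing. For the integer format, and for the inputs, use binary notation as the scale. By Lemma 2.5(a), each gate $\psi$ of Theorem 1.4 has $\mathrm{lip}(\psi)=O(L+t)$.

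Give the output gate the one-bit scale with values $0$ and $\theta$, where $\theta>0$ is its least value on $f^{-1}(1)$. Now apply Theorem 4.2 and Lemma 2.3. ∎

*Proof of Corollary 1.3.* Fix an input, and number the gates topologically. The optimum of gate $g$ is attained at a vertex. By Cramer's rule, its value is a polynomial $p_g$ in the inputs of the gate. This polynomial has degree at most two, and at most one if $g$ is weak. Moreover, there is a positive integer $q_g\le2^{\mathrm{poly}(b)}$ that clears the denominators of $p_g$ and bounds the sum of the absolute values of its coefficients.

Let $e(g)$ be the largest number of strong gates on a path ending at $g$, and put $M_g:=(q_1\cdots q_g)^{2^{e(g)}}$. By induction, the value of $g$ is an integer multiple of $1/M_g$ and has absolute value at most $M_g$. So all values are $L$-bit fractions with $L=2^d\,\mathrm{poly}(b)$, and Theorem 1.2 applies. ∎

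### 4.2 Feasible Interpolation for Lovász–Schrijver and Cutting Planes

Fix a partition of the variables, write $z=(x,y)$, and regard functions of $z$ as matrices. Every conjunction is then a weight.

Squares are handled by the folding argument of [3, 11]. Lemma 2.5(c) allows us to use it with arbitrary real coefficients.

**Lemma 4.3.** *For every real affine function $q$ of $n$ boolean variables, $\mathrm{rank}^+(q^2)\le\mathrm{poly}(n)$.*

*Proof.* Write $q=a(x)-b(y)$. By Lemma 2.5(c), applied to the $n+1$ coefficients of $q$, all values of $a$ and $b$ lie in the image of one linear scale of length $L=\mathrm{poly}(n)$. We show by induction on $L$ that this implies $\mathrm{rank}^+((a-b)^2)\le2L$. For $L=0$ the matrix is zero.

For $L>0$, translate $a$ and $b$ by a common constant so that their values have the form $\sum_{i\ge1}\pm c_i/2$. Since $c_1>\sum_{i>1}c_i$, the values of $|a|$ and $|b|$ have the form $c_1/2+\sum_{i>1}\pm c_i/2$. They therefore lie on a linear scale of length $L-1$. Writing $a^\pm$ and $b^\pm$ for positive and negative parts,
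$$(a-b)^2=(|a|-|b|)^2+4a^+b^-+4a^-b^+.$$
The last two terms are weights, which completes the induction. ∎

By Section 2.1, Theorem 1.5 is a special case of the next theorem.

**Theorem 4.4.** *If $\mathcal C$ has a dynamic refutation of size $s$, then for every partition there is an $\varepsilon>0$ such that $\mathrm{rank}^+(\mathrm{viol}_{\mathcal C}-\varepsilon)\le\mathrm{poly}(n,m,s)$. Moreover, $\mathsf{msep}(\mathrm{cert}_{\mathcal C})\le\mathrm{poly}(n,m,s)$.*

*Proof.* Let $S=\mathrm{viol}_{\mathcal C}$, so that $\mathrm{rank}^+(S)\le m$. We create one node for each line $\ell_g$.

Let $\ell=w\cdot z+d$ be the function in (1), and write $\ell_g=w\cdot z+d'$, where $d'=d$ or $d'=\lfloor d\rfloor$. Put
$$\alpha_g(x):=-w_X\cdot x,\qquad\beta_g(y):=w_Y\cdot y+d.$$
By Lemma 2.5(c), choose a scale of cost $\mathrm{poly}(n)$ whose image contains $\Sigma(w,d')$. If the line uses rounding, choose the scale integer-valued. In both cases $\alpha_g$ rounds down to itself, and $\beta_g$ rounds down to $w_Y\cdot y+d'$. Hence
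$$\alpha_g-\beta_g=-\ell\qquad\text{and}\qquad D_g=-\ell_g.$$
In particular $D_g=1$ at the last node.

Negating (1) expresses $\alpha_g-\beta_g$ as a sum of terms $R\cdot(-p)$, where $R$ is a weight. There are four cases.

- If $p=\ell_h$, then $-p=D_h$ is a premise.
- If $p=\ell_h\ell_k$ with $h\ne k$, then $-p=-D_hD_k$ is a premise.
- If $p$ is $1$ or a square, put $Rp$ into $N_g$. By Lemma 4.3, this adds $\mathrm{poly}(n)$ to its non-negative rank.
- If $p=-\overline C_i$, write $R\overline C_i=RS-R(S-\overline C_i)$ and put $R(S-\overline C_i)$ into $N_g$. This adds at most $m$.

We obtain a comparison refutation of cost $\mathrm{poly}(n,m,s)$. Theorem 3.2 gives the first assertion.

For the second, let $\mathrm{cert}_{\mathcal C}(a)=1$ with witness $y=y(a)$, and let $\mathrm{cert}_{\mathcal C}(a')=0$ with witness $x=x(a')$. Let $p_i(a)$ indicate that $y$ falsifies $C_i^Y$, and let $q_i(a')$ indicate that $x$ falsifies $C_i^X$. Then $p_i\le a_i$ and $q_i\le1-a'_i$, and
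$$S^+_{\mathrm{cert}}(a,a')-\mathrm{viol}_{\mathcal C}(x,y)=\sum_i\Big((a_i-p_i)(1-a'_i)+p_i(1-a'_i-q_i)\Big).$$
The right side is a sum of $2m$ weights. Hence $\mathsf{msep}(\mathrm{cert}_{\mathcal C})\le\mathrm{rank}^+(\mathrm{viol}_{\mathcal C}-\varepsilon)+2m$. ∎

### 4.3 The Role of the Hypotheses

For a boolean function $F$ on $n$ variables, define the partial monotone function $\widehat F$ by $\widehat F(x,\mathbf 1-x)=F(x)$. By Lemma 2.3, there is a polytope of extension complexity $O(\mathsf{msep}(\widehat F)+n)$ whose boolean points are exactly $F^{-1}(1)$.

**Gate Complexity.** The dependence on $t$ in Theorem 1.4 cannot be dropped. Following Rosenbloom [19], read the two halves of the input as $n$-bit integers $a$ and $a'$. Let $\psi(a,a')$ be $0$, $F(a)$ or $1$ according to whether $a+a'$ is less than, equal to or greater than $2^n-1$. This gate is monotone, so $\widehat F$ has a circuit of size $O(n)$ with $L=n$. But for some $F$, every separating polytope has extension complexity $2^{\Omega(n)}$ [14].

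**Precision.** PosSLP asks whether a given straight-line program over $+,-,\times$ computes a positive integer [2]. The value of the program is computed from its description by a universal arithmetic circuit of polynomial size.

We can make this circuit monotone in the literals. Represent each value $a$ by the non-negative pair $(\rho+a,\rho-a)$, where $\rho$ is a constant bounding $|a|$. Sums and differences are immediate, and products are obtained from
$$2(\rho\rho'\pm aa')=(\rho+a)(\rho'\pm a')+(\rho-a)(\rho'\mp a').$$
For non-negative inputs, $z_1z_2=\max\{z_1\xi:0\le\xi\le z_2\}$ is a strong gate. Thus $\widehat{\mathrm{PosSLP}}$ has MLP circuits of polynomial size. Removing $L$ from Theorem 1.2 would therefore give separating polytopes of polynomial extension complexity for PosSLP. We do not know whether these exist.

**The Size of $\varepsilon$.** Our construction uses parameters that are doubly exponential in the number of bit positions. The simulation is impossible with $\varepsilon=1$, already for monotone boolean circuits [6]. We leave open whether a singly exponential $\varepsilon$ suffices for rational circuits of polynomial precision.

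## A Constructing Scales

All of our bounds on $\mathrm{lip}$ follow from one criterion. Its proof adapts Hrubeš's simulation of boolean circuits [12].

**Lemma A.1.** *Consider a boolean circuit of fan-in two with $k$ inputs and $t$ gates. Suppose that*
$$\psi(u)-\psi(v)=\sum_{l=1}^rp_l(u)\,q_l(v)\,\big(b_l(u)-b_l(v)\big),$$
*where $p_l,q_l$ are real functions and each $b_l$ is an input or gate of the circuit. Then $\mathrm{lip}(\psi)=O(k+t+r)$.*

*Proof.* Let $d_b(u,v)$ indicate that $b(u)\ne b(v)$. It is the sum of the indicators of two rectangles. The $l$-th term equals $\pm p_lq_l$ on the two rectangles of $d_{b_l}$ and vanishes elsewhere. By Fact 2.2(a), for large $K$ the matrix
$$K\sum_ld_{b_l}-\psi(u)+\psi(v)$$
has non-negative rank $O(r)$.

If a gate $b$ has inputs $b'$ and $b''$, then $d_{b'}+d_{b''}-d_b$ is non-negative. It has at most four distinct rows, so its non-negative rank is at most four. Add multiples of these matrices in reverse topological order to eliminate every $d_b$ for which $b$ is a gate. Finally, add multiples of the $d_b$ for the inputs to make their coefficients equal. The result has the form $K'\,\mathrm{dist}(u,v)-\psi(u)+\psi(v)$. ∎

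*Proof of Lemma 2.5.* **(a)** An integer is a linear combination of its binary digits, and a linear scale is affine in its input bits. Both statements follow from Lemma A.1.

**(b)** An arithmetic progression with $2^L$ terms is the image of a linear scale.

For fractions, read $u\in\{0,1\}^{3L+2}$ as an integer. Let $\varphi(u)$ be the largest member of the format that is at most $-2^L+4^{-L}u$. Distinct members differ by at least $4^{-L}$, so every member occurs. The continued fraction algorithm computes a representation $\varphi(u)=p(u)/q(u)$ in polynomial time. We have
$$\varphi(u)-\varphi(v)=\frac{p(u)-p(v)}{q(u)}-\frac{p(v)}{q(u)q(v)}\big(q(u)-q(v)\big).$$
Expand $p+4^L$ and $q$ in binary and apply Lemma A.1.

For floating-point numbers, let $\varphi(u)$ be the $u$-th smallest member of the format, repeating the largest member for surplus indices. This uses $O(L)$ bits. The signed mantissa $k$ and the exponent $e$ are computed from $u$ by division with remainder, with $k=e=0$ for the number zero. If $e_0,e_1,\dots$ are the binary digits of $e+2^L$, then
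$$\varphi=2^{-2^L}\cdot k\cdot\prod_i\big(1+(2^{2^i}-1)e_i\big).$$
Change the factors from their values at $u$ to their values at $v$ one at a time, and expand $k+2^L$ in binary. This writes $\varphi(u)-\varphi(v)$ as a sum of $O(L)$ terms of the form required by Lemma A.1.

**(c)** We follow Frank and Tardos [8]. Since no algorithm is needed, Dirichlet's theorem suffices. We may assume that $w\ne0$.

Put $w^{(1)}=w$. While $w^{(k)}\ne0$, let $\omega_k=\|w^{(k)}\|_\infty$. Dirichlet's theorem gives an integer $1\le q_k\le(8n)^n$ and a vector $a^{(k)}\in\mathbb Z^n$ such that
$$\big\|q_kw^{(k)}/\omega_k-a^{(k)}\big\|_\infty\le\frac1{8n}.$$
Put $\lambda_k=\omega_k/q_k$ and $w^{(k+1)}=w^{(k)}-\lambda_ka^{(k)}$. Then $\|a^{(k)}\|_\infty\le q_k$ and $\omega_{k+1}\le\lambda_k/(8n)$. Every coordinate of $w^{(k)}$ equal to $0$ or $\pm\omega_k$ is zero in $w^{(k+1)}$. So the process ends after at most $n$ rounds.

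Each member of $\Sigma(w)$ now has the form $\sum_k\lambda_kj_k$ with integers $|j_k|\le nq_k$. Let $L_k$ be the least integer with $2^{L_k}>2nq_k$. Split $u$ into consecutive blocks $u^{(k)}$ of length $L_k$, read each block as an integer, and define
$$\varphi(u):=\sum_k\lambda_k\big(u^{(k)}-nq_k\big).$$
The image of $\varphi$ contains $\Sigma(w)$, and its length is $O(n^2\log(2n))$.

The coefficients of the bits in block $k$ sum to less than $4n\omega_k$. Hence the coefficients in all later blocks sum to less than $\lambda_k$. Each coefficient therefore exceeds the sum of all later ones, and $\varphi$ is a linear scale.

Finally, suppose that $w$ is integral. Then every $\lambda_k$ is an integer multiple of $1/q$, where $q=\prod_kq_k\le(8n)^{n^2}$. The function $\lfloor\varphi\rfloor$ is an integer-valued scale whose image contains $\Sigma(w)$, and
$$\lfloor\varphi\rfloor=\varphi-\frac{(q\varphi)\bmod q}{q}.$$
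After the coefficients of $q\varphi$ are reduced modulo $q$, the remainder is computed by a circuit of size $\mathrm{poly}(n)$. Lemma A.1 gives $\mathrm{lip}(\lfloor\varphi\rfloor)\le\mathrm{poly}(n)$. ∎

## References

[1] Xavier Allamigeon, Pascal Benchimol, Stéphane Gaubert, and Michael Joswig. Combinatorial simplex algorithms can solve mean payoff games. *SIAM J. Optim.*, 24(4), 2014.

[2] Eric Allender, Peter Bürgisser, Johan Kjeldgaard-Pedersen, and Peter Bro Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.*, 38(5), 2009.

[3] Aharon Ben-Tal and Arkadi Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26(2), 2001.

[4] Sanjeeb Dash. *On the Matrix Cuts of Lovász and Schrijver and Their Use in Integer Programming*. PhD thesis, Rice University, 2001.

[5] Mateus de Oliveira Oliveira and Pavel Pudlák. Representations of monotone Boolean functions by linear programs. *ACM Trans. Comput. Theory*, 11(4), 2019.

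[6] Noah Fleming, Mika Göös, Stefan Grosser, and Robert Robere. On semi-algebraic proofs and algorithms. In *ITCS*, 2022.

[7] Noah Fleming, Denis Pankratov, Toniann Pitassi, and Robert Robere. Random Θ(log n)-CNFs are hard for cutting planes. In *FOCS*, 2017.

[8] András Frank and Éva Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7(1), 1987.

[9] Mika Göös, Rahul Jain, and Thomas Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.*, 47(1), 2018.

[10] Dima Grigoriev, Edward A. Hirsch, and Dmitrii V. Pasechnik. Complexity of semialgebraic proofs. *Moscow Math. J.*, 2(4), 2002.

[11] Pavel Hrubeš. On the nonnegative rank of distance matrices. *Inf. Process. Lett.*, 112(11), 2012.

[12] Pavel Hrubeš. On ε-sensitive monotone computations. *Comput. Complex.*, 29(2), 2020.

[13] Pavel Hrubeš and Pavel Pudlák. Random formulas, monotone circuits, and interpolation. In *FOCS*, 2017.

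[14] Pavel Hrubeš and Navid Talebanfard. On the extension complexity of polytopes separating subsets of the Boolean cube. *Discrete Comput. Geom.*, 70, 2023.

[15] László Lovász and Alexander Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.*, 1(2), 1991.

[16] Fedor Part. Nonnegative rank bounds for the Algebraic Monotone Calculus. arXiv:2611.01055, 2026.

[17] Pavel Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symb. Log.*, 62(3), 1997.

[18] Pavel Pudlák. On the complexity of the propositional calculus. In *Sets and Proofs*. Cambridge University Press, 1999.

[19] Arnold Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. *Inf. Process. Lett.*, 61(3), 1997.

[20] Karthik Sheshadri. Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471, 2026.

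[21] Mihalis Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43(3), 1991.
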